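\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,times}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\nosection}[1]{\vspace{2pt}\noindent\textbf{#1.}}
\newenvironment{pf}{\noindent\textbf{Proof:}}{\hfill$\square$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\title{From Generalization to Privacy in Polynomial Time:\\
A Black-Box Reduction via Langevin Dynamics on Example Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An algorithm that leaks little about each training example generalizes. We prove an efficient converse. Take any black-box learner that estimates $d$ parameters from $n$ examples and stays accurate when an adversary deletes $r$ examples. We make it $(\eps,\delta)$-differentially private in polynomial time, with the same Euclidean error up to a constant, using $\widetilde O\big(n(1+\sqrt{d/r})/\eps\big)$ examples. For $r\lesssim d$ this is optimal up to logarithms, even among inefficient algorithms. An ordinary high-probability error bound already gives $r\ge d$, so the overhead is then polylogarithmic at constant $\eps$. Earlier black-box reductions lose a factor $\sqrt d$ or take exponential time. The same method makes robust density estimators private in polynomial time with $\widetilde O(n/\eps)$ examples, and it handles adaptive queries to a trained model. The reduction is a Langevin dynamics on the sampling weights of the examples. Its drift and noise are read off from leave-one-out differences, and it turns small average leakage into a worst-case guarantee.
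\end{abstract}

\section{Introduction}
A basic question in learning theory is how the ability of a model to generalize is related to what it reveals about its training set. One direction is well understood: privacy implies generalization~\cite{dwork15}. For Stochastic Gradient Langevin Dynamics (SGLD), Wu et al.~\cite{wu21} bound the leave-one-out R\'enyi divergence and recover from it both the stability bounds of~\cite{mou18} and the information bounds of~\cite{xu17,bu19}. They are guided by the intuition that generalizing and protecting individuals are a single goal.

If this intuition is right, a learner that generalizes well should be convertible into a private one at little cost. The known black-box conversions do not deliver this. Subsample-and-aggregate~\cite{nrs07} trains on disjoint blocks and adds noise to the average. It is efficient, but it needs about $\sqrt d/\eps$ blocks for $d$ parameters~\cite{friendly22,al22} and about $\sqrt k/\eps$ blocks for $k$ predictions~\cite{pate17,df18}. Reductions from robust estimation~\cite{hkmn23,auz23} avoid this loss, but with black-box access they take exponential time. For density estimation, the recent general reduction of Afzali et al.~\cite{afzali26} squares the sample size.

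There is a simple reason to hope for more. If a learner is averaged over overlapping random mini-batches, the squared leave-one-out effects of all examples sum to a small number. The \emph{average} example therefore leaks far less than subsample-and-aggregate allows for. Privacy concerns the \emph{worst} example, so one would like to discard the examples that leak most. However, for a black-box learner the leakage of one example depends on the others. A single change in the data can alter who is discarded, and each such decision can alter further ones.

In this paper, we control this cascade with a Langevin dynamics on the sampling weights of the examples. The drift lowers each weight at a speed given by the example's current leakage. The noise covariance is built from the Gram matrix of the leave-one-out differences. We show that two nearby trajectories can separate only in directions where noise is injected, so a small change of measure keeps them together. The resulting privacy guarantee (Theorem~\ref{thm:privacy}) holds for every learner and every dataset. The learner may be SGD or SGLD on a non-convex loss, or any other program.

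Accuracy requires that the learner tolerate the deletion of some number $r$ of examples, and this follows from a high-probability error bound. We obtain overhead $\widetilde O((1+\sqrt{d/r})/\eps)$ for $d$ parameters (Theorem~\ref{thm:param}) and a matching lower bound (Theorem~\ref{thm:lower}). We also obtain private synthetic data and density estimation, with no dependence on dimension (Theorem~\ref{thm:density}). To our knowledge, these are the first black-box reductions for these tasks that have both polynomial running time and polylogarithmic sample overhead.

\section{Theoretical Framework}
\subsection{Preliminaries}
A dataset is a finite sequence of examples. Two datasets are adjacent if they differ in one position. An algorithm $\mathcal M$ is $(\eps,\delta)$-differentially private (DP) if $\Pr[\mathcal M(S)\in E]\le e^\eps\Pr[\mathcal M(S')\in E]+\delta$ for all adjacent $S,S'$ and all events $E$. We take $\eps,\delta\in(0,1]$. Running times count operations on real numbers, draws from standard distributions, and calls to the learner. The notation $\widetilde O$ hides powers of logarithms of the problem parameters, including $1/\delta$.

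The learner $\A$ takes $n$ examples and may be randomized. Its error $\mathrm{err}$ is the distance from its output to a target determined by the population $\D$. The following name is borrowed from~\cite{scv18}.

\begin{definition}\textbf{(Resilience).}
For $1\le r\le n$, the learner $\A$ is $(n,r,\alpha,\beta)$-resilient at $\D$ if
\[
\E_{S\sim\D^{n+r}}\ \max_{S'}\ \Pr[\mathrm{err}(\A(S'))>\alpha]\le\beta .
\]
Here $S'$ ranges over the subsequences of $S$ of length $n$, and the probability is over the coins of $\A$.
\end{definition}
No examples are inserted or altered, so this asks less than robustness to $r$ corruptions. Bounding the maximum by the sum shows that it follows from generalization alone:
\begin{equation}\label{eq:union}
\Pr_{S\sim\D^n}[\mathrm{err}(\A(S))>\alpha]\le\beta(2n)^{-r}
\quad\Longrightarrow\quad \A\text{ is $(n,r,\alpha,\beta)$-resilient.}
\end{equation}

Fix a dataset $S=(z_1,\dots,z_m)$. For $\lambda\in(0,\infty)^m$, let $T\sim\Poi(\lambda)$ have independent Poisson coordinates with means $\lambda_j$. The \emph{mini-batch} $S_T$ is the subsequence of those $z_j$ with $T_j\ge1$. A \emph{query} $f$ is a possibly randomized map from datasets to the unit ball of a separable Hilbert space. We write $f(T)$ for the mean of $f(S_T)$ over its coins, and we put
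\[
\Delta_jf(T)=f(T+e_j)-f(T),\qquad F(\lambda)=\E f(T).
\]
Direct computation gives $\partial_jF=\E\Delta_jf(T)=\lambda_j^{-1}\E[(T_j-\lambda_j)f(T)]$. We use Parseval's identity for the Poisson distribution~\cite{lp11}. For bounded $f,\tilde f$ with mean functions $F,\tilde F$, it states that
\begin{equation}\label{eq:parseval}
\E\langle f(T),\tilde f(T)\rangle=\sum_{A\in\mathbb N^m}\frac{\lambda^A}{A!}\,\langle\partial^AF(\lambda),\partial^A\tilde F(\lambda)\rangle .
\end{equation}
We also use two standard privacy tools.
\begin{itemize}
\item \emph{Subsampling}~\cite{bbg18}. Running a $(1,\delta)$-DP algorithm on $m$ out of $\lceil2m/\eps\rceil$ examples, drawn at random without replacement, is $(\eps,\delta)$-DP. So it suffices to prove our upper bounds for $\eps=1$.
\item \emph{Stable histogram}~\cite{bns16}. There is an efficient $(1,\delta)$-DP algorithm that takes $O(\log(2/\delta))$ labels from any set. If three quarters of them are equal, it returns that label with probability at least $0.99$.
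\end{itemize}

\subsection{Privacy Leakage Analysis}
The dynamics has a sampling rate $q$ and an integer precision budget $K\ge1$. Let $C_1$ be a large absolute integer, and let $C_2$ be a constant that is large in terms of $C_1$. For $m\ge3$, set
\[
M=mK,\qquad L=\lceil C_2\log(M/\delta)\rceil,\qquad\text{and assume}\quad 1/m\le q\le L^{-8}.
\]
There are $N=M^{2C_1}$ steps, with
\[
h=\frac{qKL^{11}}N,\qquad \sigma^2=\frac1{qL^3},\qquad \eta=M^{-C_1},\qquad \zeta=\frac{\eta^2}{20N}.
\]
Here $h$ is the step size, $\sigma$ is the noise level, and $\eta,\zeta$ are tolerances. Note that $Nh\le M$, and that $M^{O(C_1)}2^{-L/2}\le\delta$ by the choice of $C_2$.

The hidden state is $x\in[0,\infty)^m$, and it starts at $0$. For $s\ge0$ define
\[
\kappa(s)=(1+s/L)^{-1},\quad \varphi=\kappa^L,\quad \lambda=q\varphi(2-\varphi),\quad \mu=\frac{q\varphi}2,\quad c=\frac{\lambda'}{\sqrt\mu}=-\sqrt{8q\varphi}\,\kappa(1-\varphi).
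\]
A subscript $j$ means evaluation at $x_j$. Example $j$ is sampled at rate $\lambda_j$, which falls from $q$ towards $0$ as $x_j$ grows. Differentiation gives
\begin{equation}\label{eq:shape}
\kappa'=-\kappa^2/L,\qquad \mu'=-\kappa\mu,\qquad |c|\le\sqrt{8q},\qquad |c'|\le2\kappa\sqrt{8q}.
\end{equation}
Also $\mu\le\lambda/2$. Let $T^0\sim\Poi(\mu)$ and $T^1,T^2\sim\Poi(\lambda-\mu)$ be independent. The \emph{leakage matrix} of $f$ at $x$ is
\[
H_{jk}=\sqrt{\mu_j\mu_k}\ \E\big\langle\Delta_jf(T^0+T^1),\,\Delta_kf(T^0+T^2)\big\rangle .
\]
It is positive semidefinite. At each step an analyst, who sees only the earlier releases, chooses a query $f$. With $F=F(\lambda(x))$, the mechanism makes one of two kinds of release.
\begin{itemize}
\item \emph{Gaussian release.} If $f$ takes values in $\R^d$, release $F+\mathcal N(0,(N/K)\mathbf I)$.
\item \emph{Synthetic release.} Suppose each value of $f$ is the indicator of a set of measure $1$ or $0$, viewed in $L^2$ of a $\sigma$-finite measure space. Release a Poisson point process with intensity
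\[
\frac K{NL^3}\,\vartheta(F(\cdot)),\qquad \vartheta(s)=s\Pr[\mathrm{Bin}(2L,s)\ge L].
\]
\end{itemize}
It then draws a fresh $\xi\sim\mathcal N(0,\mathbf I_m)$ and updates
\begin{equation}\label{eq:update}
x_j\ \leftarrow\ \Big[x_j+h\,\kappa_jH_{jj}+\sigma\sqrt h\,c_j\,(H^{1/2}\xi)_j\Big]_+ .
\end{equation}

The mechanism that we analyze uses Monte Carlo estimates for $H$, and for $F$ in a Gaussian release. Appendix~A gives an implementation with three properties.
\begin{enumerate}
\item[(I1)] It reads the data only through mini-batches with law $\Poi(\lambda(x))$. It draws $M^{O(C_1)}$ of them in expectation and takes polynomial time.
\item[(I2)] Synthetic releases have exactly the stated law.
\item[(I3)] Given the past, a step is \emph{accurate} except with probability $O(m^2e^{-L})$. This means that $\|\xi\|\le M$, and that the estimate of $F$ and the vector inside the brackets in \eqref{eq:update} are within $\zeta$ of their exact values. The same holds if the mean of $\xi$ is shifted by a vector of norm at most $1$.
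\end{enumerate}

We measure the leakage of a step by the R\'enyi divergence~\cite{mironov17}.
\begin{definition}\textbf{(R\'enyi divergence).}
For $a>0$ and $\Lambda=d\PP/d\QQ$, the divergence of order $a+1$ is $a^{-1}\log\E_\PP\Lambda^a$. The divergence \emph{outside} an event $B$ is $a^{-1}\log\E_\PP[\Lambda^a\mathbf 1_{B^c}]$.
\end{definition}

The proof has three steps: (1) we bound the response of the update to a small change of state; (2) we keep two nearby runs together and compose the resulting divergences; (3) we move one coordinate of the initial state, in small increments, until its example is never read.

For step (1), put $\Phi_A=\sqrt{\mu^A/A!}\;\partial^AF(\lambda)$, so that $\Phi_0=F$. By \eqref{eq:parseval} and $\mu\le\lambda/2$,
\begin{equation}\label{eq:energy}
\sum_A2^{|A|}\|\Phi_A\|^2\le1,\qquad \sum_{A\ne0}2^{|A|}\|\Phi_A\|^2\le\E\|f(T)-F\|^2 .
\end{equation}
Apply \eqref{eq:parseval} at the rates $\mu$ to the functions $T^0\mapsto\E_{T^1}\Delta_jf(T^0+T^1)$. This shows that $H$ is the Gram matrix of the square-summable sequences $\Psi_j=(\sqrt{A_j+1}\,\Phi_{A+e_j})_A$. In particular,
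\begin{equation}\label{eq:trace}
H_{jj}=\sum_AA_j\|\Phi_A\|^2,\qquad \tr H\le\tfrac12\,\E\|f(T)-F\|^2 .
\end{equation}
The trace bound is the statement that average leakage is small. Write $b_j=\kappa_jH_{jj}$ for the drift. Let $g_j=c_j\Psi_j$, and let $g$ be the operator $u\mapsto\sum_ju_jg_j$. The chain rule gives
\begin{equation}\label{eq:deriv}
\frac{\partial\Phi_A}{\partial x_j}=-\tfrac12\kappa_jA_j\Phi_A+(g_j)_A .
\end{equation}
Iterating \eqref{eq:deriv} only shifts the index $A$ and produces coefficients of polynomial size in $|A|$. So by \eqref{eq:energy}, the series below converge uniformly, and $F,b,g$ and their first two derivatives in $x$ have norm $M^{O(1)}$ on $[0,\infty)^m$. Exponents written $O(1)$ never depend on $C_1$ or $C_2$.

\begin{lemma}\label{lem:local}\textbf{(Local Stability of the Update)}
Fix $x$ and $u\in\R^m$, and let a dot denote the derivative in direction $u$. Put $w_j=\kappa_ju_j$ and
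\[
U=\sum_jw_j^2H_{jj},\qquad P=\sum_A(A\cdot w)^2\|\Phi_A\|^2,\qquad Q=\|gu\|^2 .
\]
Then $\|\dot F\|^2\le Q$, and
\begin{align}
\langle u,\dot b\rangle&\le-U/L-P/2+2Q,\label{eq:drift}\\
\sum_j\|\dot g_j\|^2&\le64qL\,(U/L+P+Q)+2^{-L/2}\|u\|^2.\label{eq:noise}
\end{align}
\end{lemma}
\begin{pf}
By \eqref{eq:deriv}, $\dot\Phi_A=-\frac12(A\cdot w)\Phi_A+(gu)_A$. Taking $A=0$ gives the first claim. By \eqref{eq:shape} and \eqref{eq:trace},
\[
\langle u,\dot b\rangle=-\frac UL+2\sum_A(A\cdot w)\langle\Phi_A,\dot\Phi_A\rangle\le-\frac UL-P+2\sqrt{PQ},
\]
which gives \eqref{eq:drift}. Next, $(\dot g_j)_A=\sqrt{A_j+1}\,(c_j'u_j\Phi_{A+e_j}+c_j\dot\Phi_{A+e_j})$, so
\[
\sum_j\|\dot g_j\|^2\le64qU+16q\sum_A|A|\,\|\dot\Phi_A\|^2 .
\]
The terms of the last sum with $|A|\le L$ add up to at most $L(P/2+2Q)$. For the others, Cauchy--Schwarz gives
\[
\|\dot\Phi_A\|^2\le\|u\|^2\Big(\tfrac12|A|^2\|\Phi_A\|^2+16q\sum_j(A_j+1)\|\Phi_{A+e_j}\|^2\Big).
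\]
They therefore add up to at most $\|u\|^2\sum_{|A|>L}|A|^3\|\Phi_A\|^2$. By \eqref{eq:energy} this is at most $2^{-L/2}\|u\|^2$.
\end{pf}

The term $2Q$ in \eqref{eq:drift} is the cascade described in the introduction. The same $Q$ bounds the change in the release, and it also measures how much noise acts in direction $u$. So one shift of the noise can pay for both effects.

For step (2), fix $S$, an analyst (deterministic without loss of generality), and initial states with $\|x_0-x_0'\|\le\eta$. From now on the subscript $t$ denotes time. We evolve $x_t$ and $x'_t$ along one common sequence of releases, so both see the same queries. Their Monte Carlo seeds are independent and are drawn first in each step.

Consider a step from the states $x,x'$, and put $u=x'-x$ and $\gamma=1/(qL^7)\ge4$. By polar decomposition, the operator with columns $\Psi_j(x)$ equals $JH(x)^{1/2}$ for an isometry $J$ defined on $\R^m$. Define $J'$ in the same way from $x'$. We use $\xi=J^*\Xi$ and $\xi'=J'^*\Xi'$, where $\Xi,\Xi'$ lie in the finite-dimensional span of the ranges of $J$ and $J'$ and satisfy
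\begin{equation}\label{eq:shift}
\Xi'=\Xi-\sqrt h\,(\gamma/\sigma)\,g(x)u .
\end{equation}
The exact noise terms in \eqref{eq:update} are then $\sigma\sqrt h\,g(x)^*\Xi$ and $\sigma\sqrt h\,g(x')^*\Xi'$. We put two laws on this joint process.
\begin{itemize}
\item Under $\PP$, the release is made from $x$, and independently $\Xi$ is standard Gaussian.
\item Under $\QQ$, the release is made from $x'$, and independently $\Xi'$ is standard Gaussian.
\end{itemize}
Thus the releases are those of the mechanism started at $x_0$ under $\PP$, and at $x_0'$ under $\QQ$. Let $U_t,P_t,Q_t$ be the quantities of Lemma~\ref{lem:local} at $(x_t,u_t)$.

\begin{lemma}\label{lem:couple}\textbf{(Coupling)}
With $\PP$-probability at least $1-M^{O(C_1)}e^{-L}$, all steps of both runs are accurate, $\|u_t\|\le2\eta$ for all $t$, and $h\gamma\sum_tQ_t\le6\eta^2$.
\end{lemma}
\begin{pf}
Consider a step with $\|u\|\le2\eta$, and let $\mathcal E=U/L+P+\gamma Q$. Before estimation errors and clipping, the next difference of the states is $y+Z$, where
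\[
y=u+h\big(b(x')-b(x)-\gamma\,g(x')^*g(x)u\big),\qquad Z=\sigma\sqrt h\,(g(x')-g(x))^*\Xi .
\]
The vector $Z$ is a centered Gaussian. Call its covariance $\Gamma$. Taylor's theorem and Lemma~\ref{lem:local} give
\[
\|y\|^2-\|u\|^2\le-h\mathcal E+\omega,\qquad \tr\Gamma\le128\,h\mathcal E/L^2+\omega,
\]
where $\omega=M^{O(1)}(\eta+h+2^{-L/2})\,h\eta^2$.

Put $\theta=L/\eta^2$. We have $\|y\|^2\le5\eta^2$ and $\theta\tr\Gamma\le M^{O(1)}h\le1/4$. For a scalar $Z_1\sim\mathcal N(0,s)$ with $\theta s\le1/4$,
\[
\E e^{\theta(2y_1Z_1+Z_1^2)}=(1-2\theta s)^{-1/2}\exp\Big(\frac{2\theta^2y_1^2s}{1-2\theta s}\Big)\le e^{2\theta s+4\theta^2y_1^2s}.
\]
Apply this in an eigenbasis of $\Gamma$. For $X=\|y+Z\|^2-\|u\|^2$, conditionally on the past, we get
\[
\theta^{-1}\log\E e^{\theta X}\le-h\mathcal E+\omega+(2+20L)\tr\Gamma\le-\frac{h\mathcal E}2+\frac{\eta^2}{2N}.
\]
The last inequality uses $Nh\le M$ and the choice of $C_1,C_2$. So $\exp\big(\theta\sum_{s\le t}(X_s+h\mathcal E_s/2-\eta^2/(2N))\big)$, stopped when $\|u\|$ first exceeds $2\eta$, is a supermartingale. By Ville's inequality, except with probability $e^{-L}$, we have
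\[
\sum_{s\le t}(X_s+h\mathcal E_s/2)\le\tfrac32\eta^2
\]
at all steps up to that time.

Clipping does not increase distances. So if both steps are accurate and $\|y+Z\|\le1$, then $\|u_{t+1}\|^2\le\|u_t\|^2+X_t+8\zeta$. By induction, while all steps are accurate,
\[
\|u_{t+1}\|^2+\tfrac h2\sum_{s\le t}\mathcal E_s\le\eta^2+\tfrac32\eta^2+8N\zeta<3\eta^2 .
\]
In particular $\|u\|$ stays below $2\eta$, and the shift in \eqref{eq:shift} has norm at most $1$. A union bound over the steps, using (I3), completes the proof.
\end{pf}

The next lemma converts closeness of states into closeness of releases. From here on, $a=L^{5/2}/\eta$.

\begin{lemma}\label{lem:release}\textbf{(Leakage of One Release)}
Suppose that $\|x-x'\|\le2\eta$ and that any estimates of $F$ used are within $\zeta$. Let $F,F'$ be the exact means at $x,x'$. There is an event of probability at most $2^{-L}$ under the release from $x$, outside which the divergence of order $a+1$ between the two releases is at most
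\[
\frac{(a+1)K}{2N}\big(\|F-F'\|+2\zeta\big)^2+2^{-L}.
\]
\end{lemma}
For a Gaussian release this is the usual formula for shifted Gaussians. The synthetic case is proved in Appendix~B. Since the divergences depend on the history, we compose them by the argument behind R\'enyi filters~\cite{fz21}.

\begin{lemma}\label{lem:compose}\textbf{(Composition)}
Suppose that, given the past, step $t$ has divergence of order $a+1$ at most $\rho_t$ outside an event $B_t$. Suppose also that, with $\PP$-probability at least $1-\delta'$, no $B_t$ occurs and $\sum_t\rho_t\le\rho$. Then $\PP(E)\le e^{\rho+L/a}\,\QQ(E)+\delta'+e^{-L}$ for every event $E$.
\end{lemma}
\begin{pf}
Let $\Lambda_t$ be the conditional likelihood ratios. The product $\prod_t\Lambda_t^ae^{-a\rho_t}\mathbf 1_{B_t^c}$ has $\PP$-mean at most $1$. By Markov's inequality, $\prod_t\Lambda_t\le e^{\rho+L/a}$ except with probability $\delta'+e^{-L}$.
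\end{pf}

Combining these lemmas with step (3) gives our main result.

\begin{theorem}\label{thm:privacy}
For every analyst, the sequence of all $N$ releases is $(1,\delta)$-DP.
\end{theorem}
\begin{pf}
First compare two initial states at distance at most $\eta$, on the same dataset. The seeds have the same law under $\PP$ and $\QQ$. The shift \eqref{eq:shift} has squared norm $h\gamma Q_t/L^4$, and its divergence is $(a+1)/2$ times this. For the release, $K/N=h\gamma/L^4$. On the event of Lemma~\ref{lem:couple}, Lemma~\ref{lem:local} gives $\|F-F'\|+2\zeta\le\sqrt{Q_t}+M^{O(1)}\eta^2$. Hence on that event
\[
\sum_t\rho_t\le\frac{a+1}2\Big(\frac{3h\gamma}{L^4}\sum_tQ_t+M^{O(1)}\eta^4\Big)+N2^{-L}\le\frac{21\eta}{L^{3/2}} .
\]
By Lemmas~\ref{lem:release} and~\ref{lem:compose}, the two laws of the releases satisfy the DP inequality with parameters
\begin{equation}\label{eq:link}
\big(22\eta/L^{3/2},\ M^{O(C_1)}2^{-L}\big).
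\end{equation}

Now let $S,S'$ differ in position $i$, and start the mechanism at $3Le_i$. While $x_i\ge2L$ we have $\varphi_i\le3^{-L}$ and $|c_i|\le3^{-L/2}$. The drift is nonnegative, so an accurate step lowers $x_i$ by at most $M3^{-L/2}+\zeta\le1/N$. Thus $x_i\ge2L$ for as long as the steps are accurate. By (I1) and (I3), except with probability $M^{O(C_1)}e^{-L}$, no mini-batch ever contains position $i$. On this event, the runs on $S$ and $S'$ with the same coins are identical.

Finally, move the initial state from $0$ to $3Le_i$ in increments $\eta e_i$ on $S$, switch to $S'$, and move back. This uses \eqref{eq:link} $6L/\eta$ times. The first parameters add up to $132/\sqrt L\le1$. The additive terms contribute at most $M^{O(C_1)}2^{-L}\le\delta$.
\end{pf}

\subsection{Accuracy Analysis}
The rates never exceed $q$, so the dynamics can only delete examples from an ordinary mini-batch. By \eqref{eq:trace}, it deletes few of them when the query has small variance. For a target $\theta$ in the unit ball, define
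\[
R_S(f,\theta)=\E_{T\sim\Poi(q,\dots,q)}\ \max_{S'}\ \E\|f(S')-\theta\|^2,
\]
where $S'$ is obtained from $S_T$ by deleting at most $r$ examples.

\begin{theorem}\label{thm:accuracy}
Fix $S$, $r\ge1$ and $v\ge4\cdot2^{-r}$. Suppose that every query $f_t$ the analyst may ask has a target $\theta_t$ with $R_S(f_t,\theta_t)\le v$, and that $q\le L^{-6}\sqrt{r/(Kv)}$. Then with probability at least $0.99$, at every step,
\[
\E_{T\sim\Poi(\lambda(x_t))}\|f_t(S_T)-\theta_t\|^2\le2v .
\]
\end{theorem}
\begin{pf}
Let $\chi=(1-\varphi)^2$, extended by $0$ on the negative axis, and let $W=\sum_j\chi(x_j)$. Then $\sum_j(q-\lambda_j)=qW$. A draw from $\Poi(q,\dots,q)$ is therefore a draw from $\Poi(\lambda)$ plus $\Poi(qW)$ further points. If $qW\le r/6$, there are more than $r$ further points with probability at most $2^{-r}$. In that case the claimed inequality holds, and $\tr H\le v$ by \eqref{eq:trace}.

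We have $0\le\chi'\le1/2$ and $\chi(s+s')\le\chi(s)+\chi'(s)s'+s'^2$. So while $qW\le r/6$, an exact step increases $W$ in expectation by at most
\[
\sum_j\big(\tfrac12hH_{jj}+h^2H_{jj}^2+8q\sigma^2hH_{jj}\big)\le hv .
\]
By (I3), estimation errors add at most $1$ in expectation over the whole run. Stop when $qW$ first exceeds $r/6$. The stopped value of $W$ has mean at most $qKvL^{11}+1$. By Markov's inequality, the probability of stopping is at most $6/L+6q\le0.01$.
\end{pf}

To apply this to an $(n,r,\alpha,\beta)$-resilient learner, set $q=16n/m$. Let $f$ run $\A$ on the first $n$ examples of its input and embed the result in the unit ball. It returns $0$ if the input is too short. Suppose that error at most $\alpha$ implies squared distance at most $v_0$ from $\theta$. By a Chernoff bound, $S_T$ has at least $n+r$ examples except with probability $2^{-r}$. After at most $r$ deletions, its first $n$ examples are a subsequence of its original first $n+r$. Hence
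\begin{equation}\label{eq:risk}
\E_{S\sim\D^m}R_S(f,\theta)\le v_0+4\beta+4\cdot2^{-r}.
\end{equation}
The conditions on $q$ in Theorems~\ref{thm:privacy} and~\ref{thm:accuracy} hold as soon as
\begin{equation}\label{eq:m}
m\ge16n\,\max\big\{L^8,\ L^6\sqrt{Kv/r}\big\}.
\end{equation}

\subsection{Parameter Estimation}
In this part the target is a vector $\theta(\D)\in\R^d$ and the error is Euclidean distance. No bound on $\theta(\D)$ is assumed.

\begin{theorem}\label{thm:param}
Let $3\log_2(2d)\le r\le n$ and $\alpha>0$. There is a polynomial-time algorithm with black-box access to $\A$ that is $(\eps,\delta)$-DP for every $\A$ and uses
\[
\widetilde O\Big(\frac n\eps\Big(1+\sqrt{\frac dr}\,\Big)\Big)
\]
examples. Whenever $\A$ is $(n,r,\alpha,1/16)$-resilient at $\D$, its error is $O(\alpha)$ with probability at least $0.9$.
\end{theorem}
\begin{pf}
We first reduce the failure probability. Split an input of length $\ell(n+r)$ into $\ell$ windows of length $n+r$, and run $\A$ on the first $n$ examples of each. Return an estimate within $2\alpha$ of more than half of the estimates, if there is one. Its error is at most $3\alpha$ when more than half of the runs succeed. If the input arose from $r$ deletions, run $l$ still uses only window $l$ of the original sample. Let $\beta_l$ be the largest failure probability over the length-$n$ subsequences of that window. The $\beta_l$ are independent, with means at most $1/16$. For any deletions, the failure probability is at most $\sum_{|I|=\lceil\ell/2\rceil}\prod_{l\in I}\beta_l$, which has mean at most $2^{-\ell}$. After multiplying $n$ by $O(\log(2d))$ and $\alpha$ by $3$, we may thus assume $\beta\le(10d)^{-3}$.

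Next we locate the target roughly. Take a randomly shifted grid of side $200d\alpha$. With probability at least $0.99$, one cell contains the ball of radius $\alpha$ around $\theta(\D)$. Run $\A$ on $O(\log(2/\delta))$ disjoint blocks, and apply the stable histogram to the cells of the outputs. It finds this cell except with probability $0.02$.

Finally, run the dynamics on $m$ fresh examples. The embedding projects onto the chosen cell, subtracts its center, and divides by its diameter $200d^{3/2}\alpha$. By \eqref{eq:risk} and Markov's inequality, $R_S\le v=\Theta(d^{-3})$ with probability at least $0.99$. Take $K=d^4$, so that $Kv=O(d)$ in \eqref{eq:m}. Ask this query at every step and average the Gaussian releases. By Theorem~\ref{thm:accuracy} and (I3), the average is within $\sqrt{2v}+\zeta$ of the embedded target, apart from noise $\mathcal N(0,\mathbf I/K)$ of mean square $d^{-3}$. Undoing the scaling gives error $O(\alpha)$. The two phases are each $(1,\delta)$-DP and use disjoint data.
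\end{pf}

Taking $r=3d$ in \eqref{eq:union} gives a converse in which generalization is the only hypothesis.

\begin{corollary}\label{cor:gen}
Suppose that $n\ge3d$ and $\Pr_{S\sim\D^n}[\|\A(S)-\theta(\D)\|>\alpha]\le(2n)^{-5d}$. Then the polynomial-time $(\eps,\delta)$-DP algorithm above reaches error $O(\alpha)$ with probability at least $0.9$ from $\widetilde O(n/\eps)$ examples.
\end{corollary}
For instance, any learner with the familiar deviation bound $O(\sqrt{(d+\log(1/\beta))/n})$ qualifies, with $\alpha=O(\sqrt{d\log n/n})$. For smaller $r$, the factor $\sqrt{d/r}/\eps$ cannot be avoided, whatever constant loss in accuracy is allowed.

\begin{theorem}\label{thm:lower}
Let $\ell,r,d,n$ be positive integers such that $\ell r$ divides $d$ and $n\ge\ell^2r$. Put $\alpha=6\sqrt{d/\ell}$. There are a family of populations and a learner that is $(n,r,\alpha,1/16)$-resilient at each of them, with the following property. If $\delta\le\eps/\sqrt d$, then every $(\eps,\delta)$-DP algorithm that has error at most $\alpha\sqrt\ell/120$ with probability at least $0.9$ on the whole family needs
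\[
m\ge\frac{n}{20\,\ell^{3/2}\,\eps}\sqrt{\frac dr}
\]
examples.
\end{theorem}
The proof, a fingerprinting argument, is in Appendix~C.

\subsection{Density Estimation}
Now $\A$ outputs a probability density with respect to a fixed $\sigma$-finite measure. We assume that its outputs can be sampled and evaluated in polynomial time. The error is the total variation distance to a target density $p$. There need not be any parameters to perturb, so we release synthetic examples.

\begin{theorem}\label{thm:density}
Let $0<\alpha\le1/2$, $\log_2(1/\alpha)\le r\le n$ and $k\ge1$. There is a polynomial-time algorithm with black-box access to $\A$ that is $(\eps,\delta)$-DP for every $\A$, uses
\[
\widetilde O\Big(\frac n\eps\Big(1+\sqrt{\frac{k\alpha}r}\,\Big)\Big)
\]
examples, and outputs $k$ points. Suppose that $\A$ is $(n,r,\alpha,\alpha)$-resilient at $\D$. Then the output can be coupled with $k$ independent draws from $p$ so that, with probability at least $0.9$, the two multisets differ in $O(\alpha k)$ points.
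\end{theorem}
\begin{pf}
Embed a density $\hat p$ as the indicator of $\{(z,s):0<s\le\hat p(z)\}$, a set of measure $1$. Let $\theta$ be the embedding of $p$. The squared $L^2$ distance and the $L^1$ distance between two embeddings both equal twice the total variation distance. By \eqref{eq:risk} and Markov's inequality, $R_S\le v=\Theta(\alpha)$ with probability at least $0.99$. Take an integer $K$ with $8kL^3\le K=O(kL^3)$, take $m$ from \eqref{eq:m}, and make a synthetic release at every step. Order all released points at random and output the $z$-coordinates of the first $k$, padding with a fixed point if necessary. Privacy follows from Theorem~\ref{thm:privacy}.

We have $\vartheta(s)\le s$, and $1-\vartheta(s)\le3(1-s)$ by Markov's inequality. So at any step where the conclusion of Theorem~\ref{thm:accuracy} holds,
\[
\|\vartheta(F)-\theta\|_1\le3\|F-\theta\|_1\le6v .
\]
Given the past, couple each release with an ideal Poisson process of intensity $K\theta/(NL^3)$, sharing the common part of the two intensities. The ideal processes are independent. Together they supply $\Poi(K/L^3)$ independent draws from $p$, which is at least $k$ with probability at least $0.99$. The expected number of unshared points over the steps just described is at most $6vK/L^3=O(\alpha k)$. Order both collections by shared independent uniform labels. Each unshared point changes the first $k$ points by at most one replacement. Markov's inequality completes the proof.
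\end{pf}

Call $\A$ \emph{robust at $p$ with error $\alpha$} if the following holds for an absolute constant $C$ and every $\tau\in[0,1]$. When an adversary inspects $n$ draws from $p$, replaces up to $\tau n$ of them and reorders the result, the error is at most $\alpha+C\tau$ with probability at least $1-\alpha$.

\begin{corollary}\label{cor:density}
Suppose that $\alpha\le0.1$ and $\alpha n\ge\log_2(1/\alpha)$, and that $\A$ is robust with error $\alpha$ at every density in a class. Then the class can be learned to error $O(\alpha)$, with probability at least $0.8$, by a polynomial-time black-box $(\eps,\delta)$-DP algorithm that uses $\widetilde O(n/\eps)$ examples.
\end{corollary}
\begin{pf}
Let $r=\lceil\alpha n\rceil$. A length-$n$ subsequence of $n+r$ examples differs from the first $n$ by at most $r$ replacements. So $\A$ is $(n,r,O(\alpha),\alpha)$-resilient. Apply Theorem~\ref{thm:density} with $k=n$, and run $\A$ on the output.
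\end{pf}

\subsection{Discussion on Our Results}
\paragraph{Overlapping mini-batches save a factor $\sqrt r$, also for adaptive queries.}
Suppose an analyst asks $k$ scalar queries, such as the predictions of a trained network at adaptively chosen inputs. Suppose that each possible query has $R_S\le v\le1$, with $v\ge4\cdot2^{-r}$. Take $K=\lceil k/v\rceil$ and give each query $\lfloor N/k\rfloor$ steps. Each averaged answer is then within $O(\sqrt v)$ of its target, apart from Gaussian noise of variance $O(v)$. By \eqref{eq:m} and subsampling, the overhead is $\widetilde O((1+\sqrt{k/r})/\eps)$, against $\widetilde O(\sqrt k/\eps)$ for disjoint blocks.

\paragraph{The guarantees are asymptotic.}
We have not optimized the power $L^8$ or the degree of the polynomial running time. Both are too large for practical use, and we report no experiments. The factor $1/\eps$ multiplies $n$. Theorem~\ref{thm:lower} shows that a general reduction must pay this, although algorithms tailored to one problem can do better.

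\subsection{Comparisons with Previous Works}
Wu et al.~\cite{wu21} compose leave-one-out R\'enyi divergences of a Langevin dynamics on the parameters, using a bound on the gradients. We run the dynamics on the example weights. The drift enforces the small leakage that a gradient bound would otherwise have to supply.

The black-box reductions of Hopkins et al.~\cite{hkmn23} and Asi et al.~\cite{auz23} score a candidate by the number of examples that must be changed to produce it. They can give pure privacy, and a better dependence on $\eps$ when $r\gg d$. However, they assume robustness to replacements, and they take exponential time unless the estimator has extra structure, such as a sum-of-squares proof. The efficient aggregators of~\cite{friendly22,al22} use a number of disjoint blocks that grows polynomially with $d$. Recent work on black-box privacy~\cite{lrss25,ss25} studies how many evaluations are needed for a scalar statistic.

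For density estimation, Afzali et al.~\cite{afzali26} prove that every learnable class is privately learnable. Their agnostic reduction has sample size quadratic in $n$. Corollary~\ref{cor:density} assumes more, namely robustness against an adversary who sees the sample, and obtains nearly linear sample size in polynomial time.

\section{Related Work}
\nosection{Average and Individual Leakage}
Soloff et al.~\cite{sbw24} show that bagging makes any bounded algorithm stable on average over the deleted example. Our trace bound \eqref{eq:trace} is of this type. Feldman and Zrnic~\cite{fz21} drop an example when its privacy budget is spent. Their accounting needs that example's cost to be computable without the other examples, which fails for a black-box learner. Estimating leave-one-out effects from random subsets, as in Appendix~A, follows Feldman and Zhang~\cite{fzh20}.

\nosection{Couplings for Langevin Dynamics}
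Shifting the noise to keep two diffusions together is coupling by change of measure~\cite{atw06,hms11}. Related arguments give privacy for noisy gradient methods with a hidden state~\cite{fmtt18,at22,bjrd25}, under convexity or other assumptions on the drift. The new point here is that the leakage matrix supplies a drift and a noise for which such a coupling works with every learner. Harel et al.~\cite{harel25} bound the generalization gap of Langevin dynamics at all times.

\nosection{Synthetic Data and Lower Bounds}
Keeping a synthetic point only if many other models could have produced it resembles the plausible deniability test of Bindschaedler et al.~\cite{bsg17}. Theorem~\ref{thm:lower} is a direct use of the fingerprinting method~\cite{buv14,dssuv15}.

\section{Conclusion}
We have shown that a learner that generalizes with high confidence can be made differentially private in polynomial time, as a black box, with polylogarithmic sample overhead at constant $\eps$. The same holds for robust density estimators. For Euclidean parameters, the trade-off with the number $r\lesssim d$ of tolerated deletions is optimal up to logarithms. It remains open whether the dynamics can be made cheap enough to run alongside ordinary training.

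\appendix
\section{Implementation}
\nosection{The leakage matrix}
Let $\nu=\lambda-\mu\ge\mu$. By the formula for $\partial_jF$ in the preliminaries, $H_{jk}$ is the mean of
\[
\frac{\sqrt{\mu_j\mu_k}}{\nu_j\nu_k}\,(T^1_j-\nu_j)(T^2_k-\nu_k)\,\big\langle f(S_{T^0+T^1}),f(S_{T^0+T^2})\big\rangle ,
\]
where the two calls use independent coins. Both mini-batches have law $\Poi(\lambda)$. For set-valued queries we assume that we can draw a uniform point from a set and test membership, as we can for the sets in Theorem~\ref{thm:density}. We then replace the inner product by an unbiased bit, which records whether a uniform point of the first set lies in the second. The bit is $0$ if the first set is null.

The displayed variable has second moment at most $\mu_j\mu_k/(\nu_j\nu_k)\le1$. So a median of means over $O(Lm^2/\zeta^4)$ draws estimates every entry to within $\zeta^2/m$, except with probability $m^2e^{-L}$. Symmetrizing and projecting onto the positive semidefinite cone gives $\hat H$ with Frobenius error at most $\zeta^2$. In operator norm,
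\[
\|\hat H^{1/2}-H^{1/2}\|\le\|\hat H-H\|^{1/2}\le\zeta .
\]
Since $M\ge m\ge L^8$, we have $\|\xi\|\le M$ except with probability $e^{-L}$, even after a shift of norm $1$. The error in \eqref{eq:update} is then at most $h\zeta^2+\sigma\sqrt h\,\zeta M\le\zeta$.

\nosection{The releases}
For a Gaussian release, average $f$ over $O(L/\zeta^2)$ mini-batches. By Hoeffding's inequality for bounded vectors, the result is within $\zeta$ of $F$ except with probability $e^{-L}$.

For a synthetic release, make $\Poi(K/(NL^3))$ independent proposals. For each, evaluate $f$ on a fresh mini-batch and draw a uniform point from the resulting set, discarding the proposal if the set is null. Then evaluate $f$ on $2L$ more fresh mini-batches, and keep the point if at least $L$ of these sets contain it. By Poisson thinning, the kept points have exactly the required intensity. This proves (I1)--(I3).

\section{Proof of Lemma~\ref{lem:release} for Synthetic Releases}
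Let $I,I'$ be the two intensities. They have the same support, because all rates $\lambda_j$ are positive. For a fixed point $y$, apply \eqref{eq:deriv} and \eqref{eq:energy} to the scalar query $f(\cdot)(y)$. This gives $|\dot F(y)|\le2\sqrt q\,\|u\|$. Hence $|F(y)-F'(y)|\le4\eta/L^4$ everywhere.

Let $G=\{y:F(y)\ge1/16\}$. Off $G$, both $F$ and $F'$ are at most $1/8$. Also $\vartheta(s)\le s(4s)^L$, and $F$ and $F'$ have integral at most $1$. So $I$ and $I'$ each have mass at most $2^{-L}$ off $G$. Let $B$ be the event that a point is released off $G$. It has probability at most $2^{-L}$. Outside $B$, the likelihood ratio is at most $\exp(2^{-L})\,\Lambda_G$, where $\Lambda_G$ is the ratio for the processes restricted to $G$.

The function $\vartheta$ is increasing, and it is a positive combination of terms $s^{j+1}(1-s)^{2L-j}$. Thus $0\le(\log\vartheta)'(s)\le(2L+1)/s$. On $G$ both $F$ and $F'$ are at least $1/32$. So $\psi=\log(I/I')$ satisfies $|\psi|\le96L|F-F'|$ there, and $a|\psi|\le384/\sqrt L\le1$. The exponential formula for Poisson processes, together with $e^s\le1+s+s^2$ for $|s|\le1$, gives
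\[
\log\E\Lambda_G^a=\int_GI\big(e^{a\psi}-1+a(e^{-\psi}-1)\big)\le a(a+1)\int_GI\psi^2\le a(a+1)\frac K{2N}\|F-F'\|^2 .
\]
The last step uses $I\le K/(NL^3)$. Dividing by $a$ proves the lemma.\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}
Split the $d$ coordinates into $G=\ell r$ equal groups, and let $w=\ell G/n\le1$. For $\theta\in[-1,1]^d$, an example is blank with probability $1-w$. Otherwise it consists of a uniformly random group and independent signs $y_j$ with means $\theta_j$, one for each coordinate $j$ of that group. The target is $\theta$.

The learner outputs the empirical mean in each group, or $0$ if the group is unseen. On all $n+r$ examples, the number $X$ of examples from a given group is binomial with mean at least $\ell$. So the mean squared error per coordinate is at most $\E[2/(1+X)]\le2/\ell$. With probability at least $15/16$, the total squared error is at most $32d/\ell$. Deleting $r$ examples affects at most $r$ groups, which adds at most $4d/\ell$. This proves resilience.

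Let $\hat\theta$ be the output of the private algorithm on $m$ examples, clipped to $[-1,1]^d$. Draw $\theta$ uniformly. For each $\theta$, the error is at most $\sqrt d/20$ with probability at least $0.9$. Hence
\[
\E\langle\theta,\hat\theta\rangle\ge0.9\,d/3-d/20-0.1\,d=0.15\,d .
\]
Let $Z_i=\sum_j\hat\theta_j(y_{ij}-\theta_j)$, summed over the group of example $i$, with $Z_i=0$ for a blank. Differentiating the likelihood in $\theta_j$ and then integrating by parts gives
\[
\sum_i\E Z_i=\sum_j\E_\theta\Big[(1-\theta_j^2)\,\frac{\partial}{\partial\theta_j}\E[\hat\theta_j\mid\theta]\Big]=2\,\E\langle\theta,\hat\theta\rangle\ge0.3\,d .
\]
Define $Z_i'$ in the same way, but compute $\hat\theta$ with example $i$ replaced by a blank. Given that example $i$ is not blank, $Z_i'$ has mean $0$ and $\E|Z_i'|\le\sqrt{d/G}$. Also $|Z_i|,|Z_i'|\le2d/G$. Applying the DP inequality to the positive and negative parts gives
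\[
\E Z_i\le w\Big((e^\eps-1)\sqrt{d/G}+4\delta d/G\Big)\le6w\eps\sqrt{d/G}.
\]
Therefore $m\ge\sqrt{dG}/(20w\eps)$, which is the stated bound.\hfill$\square$
\end{document}
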